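\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability and Convergence of the Subgradient Method:\\ The Critical Step-Size Exponent in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonsmooth convex function, a subgradient step can move the iterate away from a minimizer. With step sizes $\eta_t$, the total effect on the squared distance is at most of order $\sum_t\eta_t^2$. This quantity drives the stability bounds of Bassily, Feldman, Guzm\'an and Talwar, who showed that it is attained in high dimension. Its finiteness is also the classical condition for the iterates to converge.

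We determine the exponent that governs both questions in a fixed dimension $d\ge3$. Let $q_d=1+2/\lfloor (d-1)^2/4\rfloor$, and let the steps decrease to zero and have infinite sum. If $\sum_t t^{q-1}\eta_t^{2q}$ is finite for some $q<q_d$, the projected subgradient method converges on every Lipschitz convex problem in $\RR^d$ that has a solution. If the series diverges for some $q>q_d$, the iterates can oscillate forever or escape to infinity. This can happen from a start arbitrarily close to a minimizer, with the function differentiable at every iterate. For $\eta_t=t^{-1/2}(\log t)^{-\alpha}$, the critical exponent is therefore
\[
\alpha_d=\frac12-\frac{1}{2+\lfloor (d-1)^2/4\rfloor}=\frac16,\ \frac14,\ \frac13,\ \frac38,\ \dots\qquad(d=3,4,5,6,\dots).
\]
\end{abstract}

\section{Introduction}

The subgradient method is the basic algorithm of nonsmooth convex optimization and the deterministic core of stochastic gradient descent. For a convex $L$-Lipschitz function $f$ and a closed convex set $\X\subseteq\RR^d$, it iterates
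\begin{equation}\label{eq:method}
x^{t+1}=\proj_\X(x^t-\eta_tg_t),\qquad g_t\in\partial f(x^t).
\end{equation}
Its objective values are well understood. Much less is known about the location of the iterates, which is what matters for stability and for deciding which solution, if any, the method selects.

For smooth $f$ and small steps, the update is nonexpansive, and \citet{HRS16} built their stability theory on this fact. \citet{BFGT20} showed that without smoothness two runs can still separate by at most $O(L(\sum_t\eta_t^2)^{1/2})$, plus a term that accounts for the difference between their objectives. They also proved a matching lower bound for $T$ steps of constant size $\eta$. In that example, one run rests at a minimizer. The other receives a tiny push and then drifts away, using a new coordinate at each step. The example needs dimension $\min\{T,1/\eta^2\}$, so it says nothing about long runs with vanishing steps on a fixed problem.

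The same quantity appears in a much older question. Every minimizer $x^*$ satisfies
\begin{equation}\label{eq:classical}
\|x^T-x^*\|^2\le\|x^1-x^*\|^2+L^2\sum_{t<T}\eta_t^2 .
\end{equation}
The conditions $\eta_t\to0$ and $\sum_t\eta_t=\infty$ ensure that the best value converges to the optimum \citep{Pol67,Shor85}. To show that the \emph{iterates} converge, one assumes in addition that $\sum_t\eta_t^2<\infty$ and applies \eqref{eq:classical} \citep{She76,AIS98,AW09}. This assumption excludes the standard schedule $\eta_t=1/\sqrt t$. How far can the method drift from a minimizer in $\RR^d$, and which schedules guarantee that it converges?

\subsection{Our Results}

For a nonincreasing schedule $\eta$ and $q\ge1$, let
\[
\Sigma_q(\eta)=\Big(\sum_t t^{q-1}\eta_t^{2q}\Big)^{1/q}.
\]
Thus $\Sigma_1=\sum_t\eta_t^2$, and finiteness of $\Sigma_q$ becomes a weaker requirement as $q$ grows. Define
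\[
m_d=\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor,\qquad p_d=1+\frac{m_d}2,\qquad q_d=\frac{p_d}{p_d-1}=1+\frac2{m_d},\qquad \alpha_d=\frac1{2q_d},
\]
with $q_2=\infty$. We prove that $q_d$ is the critical value of $q$.

\begin{itemize}[leftmargin=*]
\item \textbf{Stability below $q_d$} (Theorem~\ref{thm:upper}). For $q<q_d$, inequality \eqref{eq:classical} holds with $\Sigma_q$ in place of $\Sigma_1$, up to constants that depend only on $d$ and $q$.
\item \textbf{Instability above $q_d$} (Theorem~\ref{thm:lower}). If $\eta_t\to0$ and $\Sigma_q(\eta)=\infty$ for some $q>q_d$, then a run that starts arbitrarily close to a minimizer can oscillate forever or tend to infinity. No adversarial choice of subgradients is needed.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$d$ & $3$ & $4$ & $5$ & $6$ & $7$ & large $d$ & from \eqref{eq:classical}\\ \hline
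$q_d$ & $3$ & $2$ & $3/2$ & $4/3$ & $11/9$ & $1+(8+o(1))/d^2$ & $1$\\ \hline
$\alpha_d$ & $1/6$ & $1/4$ & $1/3$ & $3/8$ & $9/22$ & $1/2-(4+o(1))/d^2$ & $1/2$\\ \hline
\end{tabular}
\caption{The critical exponents. The last column is what the dimension-free analysis gives.}
\end{table}

Section~\ref{sec:implications} draws two consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{The convergence threshold.} Steps $t^{-1/2}(\log t)^{-\alpha}$ guarantee convergence in $\RR^d$ when $\alpha>\alpha_d$, and do not when $\alpha<\alpha_d$.
\item \textbf{The drift of the standard schedule.} With $\eta_t=1/\sqrt t$, the worst-case distance traveled from a minimizer in $T$ steps is $(\log T)^{\alpha_d+o(1)}$.
\end{itemize}
We do not settle the boundary case $\alpha=\alpha_d$.

\subsection{Overview of Techniques}

Group the steps into blocks on which $\eta_t$ is constant up to a factor of two. By \eqref{eq:classical}, a block increases the squared distance to $x^*$ by at most its sum of squared steps. Both theorems rest on one count: about $\omega^{-p_d}$ blocks can achieve an $\omega$ fraction of this increase, and not many more.

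\begin{itemize}[leftmargin=*]
\item \textbf{Lower bounds.} A block can achieve a fraction of order $\omega$ by oscillating along a gradient that protrudes by $\omega$ from the convex hull of all later gradients. A sphere in $\RR^j$ offers about $\omega^{-(j-1)/2}$ such directions, and there is room for about $1/\omega$ nested spheres. We add a chain of $D$ coordinates along which $f$ is almost flat. They make directions reusable, so that a block needs only a new $D$-\emph{tuple} of directions. This yields $\omega^{-1-D(j-1)/2}$ blocks, and optimizing over $j+D=d$ gives $p_d$.

\item \textbf{Upper bounds.} The rescaled sublevel sets of $f$ define an increasing sequence of norms. We extract a growing chain of subspaces on which these norms barely change. For each such subspace, a telescoping identity forces the orthogonal complement to contribute almost nothing to $\ip{g_t}{x^t-x^*}$. Each constraint of this kind removes one dimension from the set of usable gradients. With $D$ subspaces, we obtain $D$ counts in $d-1-D$ dimensions each, which matches the lower bound.
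\end{itemize}

\subsection{Other Related Work}

The instability found in \citep{BFGT20} was later turned into generalization lower bounds \citep{AKL21,Liv24,BL26}. There the dimension grows with the sample size.

The effect of dimension on the \emph{value} of the last iterate was raised by \citet{KS20}, and determined for constant steps by \citet{BCCP26}. Our Lemma~\ref{lem:value} is the argument of \citep{BCCP26} with looser constants. \citet{DTB26} bound the distance from the iterates to the \emph{set} of minimizers. Neither kind of result controls motion along that set.

Nonconvergent subgradient sequences are known for nonconvex functions \citep{DD20,RZ22}. \citet{BP22} give convex counterexamples for other algorithms, including exact line search. We know of no published work that identifies a dimension-dependent step-size threshold for the convergence of \eqref{eq:method} on convex functions. Finally, Lemma~\ref{lem:partition} adapts the net argument that \citet{Dud74} and \citet{BI75} used to approximate convex bodies by polytopes.

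\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $P_W$ for the orthogonal projection onto a subspace $W$, and $P_W^\perp=I-P_W$. The function $f:\RR^d\to\RR$ is convex and $L$-Lipschitz, and it attains its minimum over $\X$. The set $\X$ may be unbounded. Step sizes are always positive and nonincreasing. A \emph{run} is any sequence satisfying \eqref{eq:method} with $x^1\in\X$. In all lemmas we normalize $L=1$, $x^*=0$ and $f(0)=0$.

We use two standard facts about a norm $\|\cdot\|_\circ$ on $\RR^d$. By John's theorem, some positive definite $A$ satisfies $b^\top Ab\le\|b\|_\circ^2\le d\,b^\top Ab$ for all $b$. By Auerbach's lemma, there are $u_1,\dots,u_d$ in the dual unit ball with $\|b\|_\circ\le\sum_i|\ip b{u_i}|$ for all $b$.

\medskip\noindent\textbf{Blocks.} For $h$ an integer power of two, let $B_h=\{t:h/2<\eta_t\le h\}$ and $V_h=\sum_{t\in B_h}\eta_t^2$.

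\begin{lem}\label{lem:blocks}
If $\eta$ is a finite sequence or tends to zero, then $\Sigma_q(\eta)$ and $(\sum_hV_h^q)^{1/q}$ agree up to a factor that depends only on $q$.
\end{lem}
\begin{proof}
One direction follows from $\sum_{t\in B_h}t^{q-1}\ge|B_h|^q/q$. For the other,
\[
\sum_{t\in B_h}t^{q-1}\eta_t^{2q}\le\Big(h^2\sum_{h'\ge h}|B_{h'}|\Big)^q\le\Big(4\sum_{i\ge0}4^{-i}V_{2^ih}\Big)^q .
\]
Sum over $h$ and apply Minkowski's inequality.
\end{proof}

\noindent\textbf{One-step inequalities.} For every $y\in\X$ we have the standard bound
\begin{equation}\label{eq:fejer}
\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\eta_t\big(f(x^t)-f(y)\big)+\eta_t^2 .
\end{equation}
Write $x^t-\eta_tg_t=x^{t+1}+\eta_t\nu_t$. Then $\nu_t$ is an outer normal to $\X$ at $x^{t+1}$, and $\|\nu_t\|\le1$. Applying any orthogonal projection $P$ to this identity and squaring gives
\begin{equation}\label{eq:step}
2\eta_t\big(\ip{g_t}{Px^t}+\ip{\nu_t}{Px^{t+1}}\big)\le\|Px^t\|^2-\|Px^{t+1}\|^2+\eta_t^2\|Pg_t\|^2 .
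\end{equation}

\begin{lem}[after \citep{BCCP26}]\label{lem:value}
If $\eta_\sigma\le h$ and $f(x^\sigma)\le h$, then $f(x^t)\le C_0h$ for all $t\ge\sigma$, where $C_0=3(d+2)$.
\end{lem}
\begin{proof}
Suppose $f(x^T)>C_0h$. For $j\in[d+2]$, let $\tau_j$ be the last time in $[\sigma,T)$ with $f(x^{\tau_j})\le3jh$, and put $y_j=x^{\tau_j}$. One step changes $f$ by at most $h$, so $f(x^t)>(3j-1)h$ for $\tau_j\le t\le T$. For $i<j$, the midpoint $y$ of $y_i$ and $y_j$ has $f(y)\le(3j-\frac32)h$. By \eqref{eq:fejer}, $\|x^T-y\|<\|y_j-y\|$, that is, $\ip{x^T-y_i}{x^T-y_j}<0$. But $\RR^d$ does not contain $d+2$ vectors with pairwise negative inner products.
\end{proof}

\section{Upper Bounds on the Drift from a Minimizer}

\subsection{The Basic Lemma}

For a finite run, let $\Delta_h=\sum_{t\in B_h}(\|x^{t+1}\|^2-\|x^t\|^2)$. By \eqref{eq:fejer}, $\Delta_h\le V_h$. The next lemma limits how often this bound can be approached.

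\begin{lem}\label{lem:basic}
Let $d\ge2$, $p>p_d$ and $\omega,V\in(0,1]$. In a finite run contained in the unit ball, at most $C(d,p)\,\omega^{-p}\log(2/V)$ blocks satisfy both $V_h\le V$ and $\Delta_h\ge\omega V$.
\end{lem}

Before proving the lemma, we derive the stability bound from it.

\begin{thm}\label{thm:upper}
Let $d\ge2$ and $1\le q<q_d$. There is $C=C(d,q)$ such that every run and every minimizer $x^*$ satisfy
\[
\|x^T-x^*\|^2\le2\|x^1-x^*\|^2+C\,L^2\,\Sigma_q(\eta_1,\dots,\eta_{T-1})\qquad\text{for all }T.
\]
\end{thm}
\begin{proof}
The right side is nondecreasing in $T$, so we may assume that $x^T$ is the iterate farthest from $x^*$ so far. Rescale so that $L=1$, $x^*=0$ and $\|x^T\|=1$. Let $S=(\sum_hV_h^q)^{1/q}$. By Lemma~\ref{lem:blocks}, it suffices to bound $S$ from below by a constant when $\|x^1\|^2\le1/2$. We may assume $S\le1$.

Choose $p>p_d$ with $\vartheta:=q(1-1/p)<1$. For each power of two $V\le1$, at most $(2S/V)^q$ blocks have $V_h\in(V/2,V]$. By Lemma~\ref{lem:basic}, the $i$-th largest value of $\Delta_h/V$ among them is at most $(C\log(2/V)/i)^{1/p}$. Their total contribution is therefore $O(V^{1-\vartheta}S^\vartheta\log(2/V))$. Summing over $V$ gives $\frac12\le\sum_h\Delta_h\le O(S^\vartheta)$.
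\end{proof}

In the rest of this section, $M$ is a large integer, $\omega$ is sufficiently small in terms of $d$ and $M$, and
\[
\rho=\omega^{1/M},\qquad\eps=\omega^2,\qquad\Lambda=(1+2d)^d.
\]
It suffices to prove Lemma~\ref{lem:basic} for small $\omega$, because the count is monotone in $\omega$. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $d$ and $M$. The symbol $\lessapprox$ also hides powers of $\log(1/\omega)$ whose exponents depend only on $d$ and $M$.

\subsection{Two Geometric Lemmas}

The first lemma clusters approximate boundary points of a shrinking convex set, together with their normals.

\begin{lem}\label{lem:partition}
Let $1\le k\le d$, and let $(\beta_a,z_a)$ be finitely many pairs in $\RR^k\times\RR^k$, each with an integer rank $J(a)$. Suppose that
\[
|\ip{\beta_a-\beta_{a'}}{z_a}|\le1\ \text{ for all }a,a',\qquad\ip{\beta_a-\beta_{a'}}{z_a}\ge-\rho\ \text{ whenever }J(a)\le J(a').
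\]
Then the pairs can be split into at most $T$ parts such that $|\ip{\beta_a-\beta_{a'}}{z_a}|\lesssim\rho$ within each part, and each rank meets at most $S\lessapprox\rho^{-(k-1)/2}$ parts. One can take
\begin{enumerate}[label=(\roman*),nosep]
\item $T\lessapprox\rho^{-(k+1)/2}$ in general;
\item $T\lessapprox\rho^{-(k-1)}$ if in addition $|\ip{\beta_a}{z_a}|\le\rho$ for all $a$.
\end{enumerate}
\end{lem}
\begin{proof}
After projecting onto their span, we may assume that the $z_a$ span $\RR^k$.

(i) Translate the $\beta_a$ so that one of them is zero, and apply John's theorem to the norm $\max_a|\ip\cdot{z_a}|$. After a linear change of the $\beta_a$ and the dual change of the $z_a$, we have $\|\beta_a\|\le1$ and $\|z_a\|\lesssim1$. The pairs with $\|z_a\|\le\rho$ form one part. Split the others into $O(\log(1/\rho))$ classes of the form $\zeta/2<\|z_a\|\le\zeta$. Normalizing $z_a$ in such a class replaces $\rho$ by $2\rho/\zeta\gtrsim\rho$. It therefore suffices to treat unit vectors $z_a$.

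Choose $r_a\in[1,3]$ with $\|\beta_a+r_az_a\|=2$. Fix a $\sqrt\rho$-net of the sphere of radius $2$ with $O(\rho^{-(k-1)/2})$ points. Let $y=\beta_a+r_az_a+\xi_a$ be a net point with $\|\xi_a\|\le\sqrt\rho$. Assign $a$ to the part indexed by $(y,\lfloor\|y-\beta_a\|^2/\rho\rfloor)$. This gives $O(\rho^{-(k+1)/2})$ parts.

If $a$ and $a'$ have the same net point $y$, and $\Delta=\beta_a-\beta_{a'}$, then
\begin{equation}\label{eq:net}
\|y-\beta_{a'}\|^2-\|y-\beta_a\|^2=2r_a\ip\Delta{z_a}+\|\Delta+\xi_a\|^2-\|\xi_a\|^2 .
\end{equation}
When $J(a)\le J(a')$, the right side is at least $\|\Delta+\xi_a\|^2-7\rho$. For equal ranks this applies in both orders, so a rank meets $O(1)$ parts per net point. Within one part, the left side is at most $\rho$ in absolute value. Ordering the two pairs by rank gives $\|\Delta\|\lesssim\sqrt\rho$. Then \eqref{eq:net} gives $|\ip\Delta{z_a}|\lesssim\rho$ in either order.

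(ii) Now $|\ip{\beta_{a'}}{z_a}|\le2$ for all $a,a'$, so we can arrange $\|\beta_a\|\le1$ and $\|z_a\|\lesssim1$ without translating. The pairs with $\|\beta_a\|_\infty\le\rho$ form one part. Classify the others by the index, sign and dyadic size of a largest coordinate of $\beta_a$. Within a class, multiply each $\beta_a$ by a factor in $[\frac12,1]$ so that this coordinate becomes constant.

The resulting vectors $\tilde\beta_a$ lie in an affine hyperplane, and they satisfy the hypotheses with $3$ and $3\rho$ in place of $1$ and $\rho$. If $k=1$, they coincide and one part suffices. Otherwise, apply (i) in dimension $k-1$, and note that $k/2\le k-1$. Within each part we get $|\ip{\tilde\beta_{a'}}{z_a}|\lesssim\rho$, and hence $|\ip{\beta_a-\beta_{a'}}{z_a}|\lesssim\rho$.
\end{proof}

The second lemma concerns a sequence of norms $\|\cdot\|_{(0)}\le\|\cdot\|_{(1)}\le\cdots$ on $\RR^d$. The \emph{length} of an integer interval is its number of points. We say that a subspace $W$
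\begin{itemize}[nosep]
\item is \emph{steady} on $[i,j]$ if $\|P_Wb\|_{(j)}\le\big((1+2d)^{\dim W}-1\big)\|b\|_{(i)}$ for all $b\in\RR^d$;
\item \emph{collapses} on $[i,j]$ if $\|b\|_{(i)}\le\eps\|b\|_{(j)}$ for all $b\in W$.
\end{itemize}
Steadiness passes to smaller intervals, and collapse passes to larger ones. If $W$ is steady on $[i,j]$, then
\begin{equation}\label{eq:steady}
\|P_Wb\|_{(k')}\le\Lambda\|b\|_{(k)}\quad\text{and}\quad\|P_W^\perp b\|_{(k)}\le\Lambda\|b\|_{(k)}\qquad\text{for all }k,k'\in[i,j].
\end{equation}

\begin{lem}\label{lem:steady}
Suppose that $W$ is steady on $[i,j]$ and that $W^\perp$ does not collapse on $[i,j]$. Then $[i,j]$ splits into $O(\log(1/\eps))$ intervals, on each of which some subspace $W'\supset W$ of dimension $\dim W+1$ is steady.
\end{lem}
\begin{proof}
Let $n=\dim W^\perp$. Let $A_k$ be a John matrix for the restriction of $\|\cdot\|_{(k)}$ to $W^\perp$, with eigenvalues $\lambda_1(A_k)\le\dots\le\lambda_n(A_k)$.

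Suppose that $k\le k'$ and that $\lambda_l(A_{k'})\le4d\,\lambda_l(A_k)$ for some $l$. The span of the first $l$ eigenvectors of $A_{k'}$ and the span of the last $n-l+1$ eigenvectors of $A_k$ contain a common unit vector $e$. For all $b$,
\[
|\ip be|\,\|e\|_{(k')}\le\frac{\|P_W^\perp b\|_{(k)}}{\sqrt{\lambda_l(A_k)}}\sqrt{d\,\lambda_l(A_{k'})}\le2d\,(1+2d)^{\dim W}\|b\|_{(k)}.
\]
Hence $W+\RR e$ is steady on $[k,k']$.

Put $k_0=i$. Let $k_{c+1}$ be the first index in $(k_c,j]$ at which $\lambda_l(A_{k_{c+1}})>4d\,\lambda_l(A_{k_c})$ for every $l$, if there is one. Start a new interval at each $k_c$. Every interval then has the required subspace, and it remains to count the intervals.

Suppose that $k_{ns}$ exists for some integer $s\ge1$, and set $G_c=d^cA_{k_{cs}}$ for $0\le c\le n$. Then $G_c\preceq G_{c+1}$ and $\lambda_l(G_{c+1})\ge4^s\lambda_l(G_c)$ for all $l$. Fix $b\in W^\perp$ with $b^\top G_nb=1$. Let $S_c(l)$ be the contribution of the first $l$ eigenvectors of $G_c$ to $b^\top G_cb\le1$. With $r=2^{-s}/\lambda_l(G_c)$,
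\[
S_c(l)-2^{-s}\le b^\top(G_c^{-1}+rI)^{-1}b\le b^\top(G_{c+1}^{-1}+rI)^{-1}b\le S_{c+1}(l-1)+2^{-s}.
\]
The outer inequalities hold because passing from $G$ to $(G^{-1}+rI)^{-1}$ divides the contribution of an eigenvalue $\lambda$ by $1+r\lambda$. Iterating gives $b^\top G_0b=S_0(n)\le2n2^{-s}$. Therefore $\|b\|_{(i)}^2\le2d^{d+2}2^{-s}\|b\|_{(j)}^2$ on $W^\perp$. Since $W^\perp$ does not collapse, $s=O(\log(1/\eps))$.
\end{proof}

\subsection{From a Run to a Sequence of Norms}

List the blocks counted in Lemma~\ref{lem:basic} in order, and keep every $\lceil\log_2(1/(\eps V))\rceil$-th one. The scales $1\ge h_0>h_1>\dots>h_N$ of the kept blocks satisfy
\begin{equation}\label{eq:gap}
h_k\le\eps Vh_{k-1}.
\end{equation}
Since $M$ is arbitrary, Lemma~\ref{lem:basic} will follow from
\begin{equation}\label{eq:goal}
N\lessapprox\omega^{-p_d-2d^2/M}.
\end{equation}
Assume $N\ge1$, and define
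\[
K_k=\{x/h_k:\ x\in\X,\ \|x\|\le1,\ f(x)\le C_0h_k\},\qquad\|b\|_{(k)}=\max\Big\{\|b\|,\ \max_{u\in K_k}|\ip bu|\Big\}.
\]
By convexity $K_{k-1}\subseteq K_k$, so these norms increase with $k$. Also $\|b\|\le\|b\|_{(k)}\le\|b\|/h_k$. The next lemma records everything that we need about the run.

\begin{lem}\label{lem:atoms}
There are finite sets $\mathcal A_1,\dots,\mathcal A_N$ of \emph{atoms} with the following properties. Each atom $a$ has vectors $b_a,u_a$, a weight $\mu_a>0$, and one of $O(\log(1/\omega))$ colors.
\begin{enumerate}[label=(A\arabic*),nosep]
\item For $a\in\mathcal A_k$, we have $\|b_a\|_{(k-1)}\le1$, $u_a\in K_k$ and $\ip{b_a}{u_a}\ge0$. Moreover, $\sum_{a\in\mathcal A_k}\mu_a\lesssim1$.
\item If $a\in\mathcal A_k$ and $a'\in\mathcal A_{k'}$ have the same color and $k<k'$, then $\ip{b_{a'}}{u_a}\le\ip{b_a}{u_a}+O(\eps)$.
\item If $i<k$, $W$ is steady on $[i,k]$, and $W^\perp$ collapses on $[i,k-1]$, then
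\[
\sum_{a\in\mathcal A_k}\mu_a\ip{b_a}{P_W^\perp u_a}\le-\omega/4.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Fix $k\ge1$ and write $h=h_k$. Since $\Delta_h>0$, inequality \eqref{eq:fejer} shows that there is a first time $\sigma\in B_h$ with $f(x^\sigma)\le h$, and that the earlier steps of the block decrease the norm. Let $\tau-1$ be the last time in $B_h$. Then $\|x^\tau\|^2-\|x^\sigma\|^2\ge\omega V$. By Lemma~\ref{lem:value}, $x^t/h\in K_k$ for $\sigma\le t\le\tau$.

Each $t\in[\sigma,\tau)$ gives a \emph{gradient pair} $(v,y)=(g_t,x^t)$ and a \emph{normal pair} $(v,y)=(\nu_t,x^{t+1})$. Give both the weight $\pi=\eta_th/V$. These weights sum to at most $4$. For $x\in\X$,
\begin{equation}\label{eq:pairs}
\begin{aligned}
&\ip vx\le f(x)+\ip vy,&&\ip vy\ge f(y)\ge0&&\text{(gradient pairs)},\\
&\ip vx\le\ip vy,&&\ip vy\ge0&&\text{(normal pairs)}.
\end{aligned}
\end{equation}
Summing \eqref{eq:step} with $P=I$ gives $\sum\pi\ip vy\le h/2$. Also $\|\sum\pi v\|=\frac hV\|x^\sigma-x^\tau\|\le2h/V$. Using the identity $|c|=2\max\{c,0\}-c$, we obtain
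\[
\sum\pi|\ip vx|\le8f(x)+3h/V\qquad(x\in\X,\ \|x\|\le1).
\]
By \eqref{eq:gap}, $\sum\pi|\ip vu|\lesssim1$ for every $u\in K_{k-1}$. The same bound is trivial for $\|u\|\le1$, so it holds on the whole dual unit ball of $\|\cdot\|_{(k-1)}$. Auerbach's lemma now gives
\begin{equation}\label{eq:mass}
\sum\pi\|v\|_{(k-1)}\lesssim1 .
\end{equation}

For each pair, let $\lambda$ be the least power of two with $\lambda\ge\max\{1,\|v\|_{(k-1)}\}$. Form an atom with $b=v/\lambda$, $u=y/h$ and $\mu=\lambda\pi$. Its color is $\lambda$ if it comes from a gradient pair and $\lambda\le1/\eps$. Otherwise its color is $\infty$. Let $\mathcal A_k$ consist of the atoms with $\ip bu\le\Lambda$, and discard the rest. Then (A1) holds by \eqref{eq:pairs} and \eqref{eq:mass}.

For (A2), apply \eqref{eq:pairs} to the pair behind $a'$, with $x=h_ku_a$. For a gradient pair this gives
\[
\ip{b_{a'}}{u_a}\le\frac{f(h_ku_a)}{\lambda_{a'}h_k}+\Lambda\frac{h_{k'}}{h_k},
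\]
and for a normal pair the first term is absent. The last term is $O(\eps)$. If the common color is finite, the first term is at most $\ip{b_a}{u_a}$. If the color is $\infty$, the first term is at most $C_0\eps$, while $\ip{b_a}{u_a}\ge0$.

For (A3), note that every discarded atom has $\ip b{P_W^\perp u}\ge\Lambda-\|P_Wb\|_{(k)}\ge0$ by \eqref{eq:steady}. We may therefore include these atoms in the sum. By \eqref{eq:step},
\[
\sum\mu\ip b{P_W^\perp u}\le\frac1{2V}\Big(-\omega V+\|P_Wx^\tau\|^2+\sum_{t=\sigma}^{\tau-1}\eta_t^2\|P_W^\perp g_t\|^2\Big).
\]
For a unit vector $e\in W$, we have $|\ip e{x^\tau}|\le h\|e\|_{(k)}\le\Lambda h\|e\|_{(i)}\le\Lambda h/h_i\le\Lambda\eps V$. This bounds $\|P_Wx^\tau\|$. By collapse and \eqref{eq:steady},
\[
\|P_W^\perp g_t\|^2\le\|P_W^\perp g_t\|_{(i)}\le\eps\Lambda\|g_t\|_{(k-1)}.
\]
By \eqref{eq:mass}, the sum over $t$ is thus $O(\eps V)$. The total is at most $-\omega/2+O(\eps)\le-\omega/4$.
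\end{proof}

\subsection{Proof of the Basic Lemma}

We prove \eqref{eq:goal} in at most $d-1$ rounds. Each round passes to a shorter interval and adds one dimension to a steady subspace. We track the accuracies $\rho,\rho^2,\dots,\rho^{M+1}$ separately, and call $i$ the \emph{level} of accuracy $\rho^i$.

\medskip\noindent\textbf{Configurations.} A configuration consists of
\begin{itemize}[nosep]
\item an interval $[k_-,k_+]\subseteq[0,N]$ and a subspace $W$ that is steady on it;
\item proper subspaces $U_1,\dots,U_{M+1}$ of $W$;
\item for each atom $a\in\mathcal A_k$ with $k_-<k\le k_+$, a tolerance $w_a\ge1$ and labels $\ell_i(a)\in[n_i]$, one for each level $i$.
\end{itemize}
We require that
\begin{enumerate}[label=(I\arabic*),nosep]
\item $\sum_{a\in\mathcal A_k}\mu_aw_a\lesssim1$ for $k_-<k\le k_+$;
\item $|\ip{b_a-b_{a'}}{P_{U_i}u_a}|\lesssim\rho^iw_a$ whenever $a$ and $a'$ share their color and their labels $\ell_1,\dots,\ell_i$;
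\item $|\ip{b_a}{P_{U_i}^\perp u_a}|\lesssim\rho^iw_a$ whenever $U_i\neq\{0\}$.
\end{enumerate}
Increasing the tolerances preserves (I2) and (I3). The implied constants will be updated only $O(dM)$ times.

To start, apply (A3) with $W=\{0\}$ and $k=N$. Since $\ip{b_a}{u_a}\ge0$, the space $\RR^d$ cannot collapse on $[0,N-1]$. By Lemma~\ref{lem:steady}, some line $W$ is steady on an interval of length $\gtrapprox N$. Together with $U_i=\{0\}$, $n_i=1$ and $w_a=1$, this is a configuration.

We stop when the interval has length one. This happens at the latest when $W=\RR^d$, since otherwise (A3) would read $0\le-\omega/4$. We now describe a round in which $k_-<k_+$ and $\dim W\le d-1$.

\medskip\noindent\textbf{Step 1: forming groups.} Let $k_0=k_-$. While $k_c<k_+$, let $k_{c+1}$ be the first index in $(k_c,k_+]$ such that $W^\perp$ collapses on $[k_c,k_{c+1}]$, or $k_+$ if there is none. Call the sets $(k_c,k_{c+1}]$ \emph{groups}. For $a\in\mathcal A_k$, let $J(a)$ be the number $c$ of the group that contains $k$.

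Keep only the even groups or only the odd groups, whichever contain more indices in total. If group $0$ is kept, declare it \emph{retired at level $0$}. The other kept groups are \emph{live}. Put $X_a=\ip{b_a}{P_W^\perp u_a}$. By (A3),
\begin{equation}\label{eq:negative}
\sum_{a\in\mathcal A_k}\mu_aX_a\le-\omega/4\qquad\text{for every $k$ in a live group.}
\end{equation}

Suppose that $a\in\mathcal A_k$ and $a''\in\mathcal A_{k''}$ lie in kept groups, with $J(a)<J(a'')$. A whole group lies between them, so $W^\perp$ collapses on $[k,k''-1]$. Hence $|\ip{b_{a''}}{P_W^\perp u_a}|\le\|P_W^\perp b_{a''}\|_{(k)}\le\eps\Lambda$. If the two atoms also have the same color, then (A2) gives
\begin{equation}\label{eq:later}
X_a+\ip{b_a-b_{a''}}{P_Wu_a}\ge-O(\eps).
\end{equation}

\medskip\noindent\textbf{Step 2: refining level by level.} For $i=1,\dots,M+1$ in turn, we retire some live groups and give the atoms of the others a new label $\ell_i'$. At level $i$, a \emph{class} is a maximal set of live atoms that share their color, their old labels $\ell_1,\dots,\ell_i$, and their new labels $\ell_1',\dots,\ell_{i-1}'$. We will show that
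\begin{equation}\label{eq:class}
|\ip{b_a-b_{a'}}{P_Wu_a}|\lesssim\rho^{i-1}w_a\qquad\text{within each class at level }i.
\end{equation}
For $i=1$, this follows from (A1) and \eqref{eq:steady}. Assume that it holds at level $i$.

Fix a class $Q$. By \eqref{eq:class}, its vectors $b_a$ have diameter $O(\rho^{i-1})$ in the seminorm $\max_{a\in Q}|\ip\cdot{P_Wu_a}|/w_a$. Split $Q$ into $O(\rho^{-d})$ sets of diameter at most $\rho^i$, and mark the last group that meets each set. After doing this for all classes, declare the marked groups \emph{retired at level $i-1$}.

Let $a,a'\in Q$ be still live, with $J(a)\le J(a')$. The set that contains $a'$ also contains an atom $a''$ with $J(a'')>J(a')$. Apply \eqref{eq:later} to $a$ and $a''$. Since $\eps\le\rho^i$, we get
\begin{equation}\label{eq:key}
X_a+\ip{b_a-b_{a'}}{P_Wu_a}\ge-O(\rho^iw_a).
\end{equation}
Taking $a'=a$ shows that $X_a\ge-O(\rho^iw_a)$ for every live atom.

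If $i=M+1$, then $\rho^i=\rho\omega$, and this bound contradicts \eqref{eq:negative} and (I1) for small $\omega$. So no group survives level $M+1$.

If $i\le M$, the same facts give $\sum_{a\in\mathcal A_k}\mu_a|X_a|\lesssim\rho^i$ for every $k$ in a live group. Replace $w_a$ by $w_a+|X_a|/\rho^i$ for the live atoms. This preserves (I1) and ensures that
\begin{equation}\label{eq:flat}
|X_a|\le\rho^iw_a .
\end{equation}
Let $E=W\cap U_i^\perp$, and set $\beta_a=P_Eb_a$ and $z_a=P_Eu_a/(C\rho^{i-1}w_a)$ for a large constant $C$. The live atoms of each class satisfy the hypotheses of Lemma~\ref{lem:partition} in $E$. The first hypothesis follows from \eqref{eq:class} and (I2). The second follows from \eqref{eq:key}, \eqref{eq:flat} and (I2). If $U_i\ne\{0\}$, then case (ii) applies by (I3) and \eqref{eq:flat}, because
\[
\ip{b_a}{P_Eu_a}=\ip{b_a}{P_{U_i}^\perp u_a}-X_a .
\]
We use case (ii) when $U_i\ne\{0\}$ and case (i) otherwise. Let $T_i$ and $S_i$ be the resulting bounds, and let $\ell_i'(a)\in[T_i]$ be the part that contains $a$. The conclusion of Lemma~\ref{lem:partition}, together with (I2), gives \eqref{eq:class} at level $i+1$. More precisely, it gives that bound for all atoms that share their color and the labels $\ell_1,\ell_1',\dots,\ell_i,\ell_i'$.

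\medskip\noindent\textbf{Step 3: the next configuration.} Every kept group is retired at some level $i^*\in\{0,\dots,M\}$. By counting classes, the number of groups retired at level $i^*$ is
\begin{equation}\label{eq:loss}
\lessapprox\ \rho^{-d}\,n_{i^*+1}\prod_{i\le i^*}n_iT_i .
\end{equation}
Hence, for some $i^*$, there is a group $(k_c,k_{c+1}]$ retired at level $i^*$ whose length is $\gtrapprox(k_+-k_-+1)$ divided by the quantity in \eqref{eq:loss}. The space $W^\perp$ does not collapse on $[k_c,k_{c+1}-1]$. Apply Lemma~\ref{lem:steady} to this interval. Take the longest resulting interval, with its subspace $W'$, for the next configuration.

For each $i\le i^*$, replace $U_i$ by $W$, and replace $\ell_i$ by the pair $(\ell_i,\ell_i')$. On the chosen group, $\ell_i'$ takes at most $S_i$ values in each class. Renumbering these values class by class, we may replace $n_i$ by $n_iS_i$. Step 2 established (I1)--(I3) for these levels. The levels $i>i^*$ are unchanged. They still satisfy (I2), because atoms that share the updated labels up to level $i$ also share the old ones.

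\medskip\noindent\textbf{Adding up the losses.} The first interval has length $\gtrapprox N$ and the last has length one. So $N$ is at most the product of the quantities \eqref{eq:loss} over all rounds, up to logarithmic factors.

Fix a level $i\le M$. Suppose that $i\le i^*$ in exactly $D$ rounds, and let $e_1,\dots,e_D\ge1$ be the dimensions of $E$ at level $i$ in those rounds.Each of these rounds replaces $U_i$ by $W$, so $\sum_ce_c\le d-1$. In the $c$-th of them, $n_i$ is multiplied by $S_i\lessapprox\rho^{-(e_c-1)/2}$. In particular $n_i\lessapprox\rho^{-d}$ throughout. Thus the factors $\rho^{-d}n_{i^*+1}$ contribute $\lessapprox\rho^{-2d^2}$ in total.

The first of the $D$ rounds uses case (i) of Lemma~\ref{lem:partition}, and the later ones use case (ii). If $D\ge1$, the product of the factors $n_iT_i$ over these rounds is therefore $\lessapprox\rho^{-\chi/2}$, where
\begin{align*}
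\chi&=(e_1+1)+\sum_{c=2}^D2(e_c-1)+\sum_{c=1}^D(D-c)(e_c-1)\\
&\le2+D\sum_{c=1}^D(e_c-1)\ \le\ 2+D(d-1-D)\ \le\ 2p_d .
\end{align*}
Multiplying over the $M$ levels gives $N\lessapprox\rho^{-2d^2-Mp_d}$. This is \eqref{eq:goal}, and Lemma~\ref{lem:basic} follows.\qed

\section{Lower Bounds on the Drift from a Minimizer}

We now show that the exponent $q_d$ cannot be increased.

\begin{thm}\label{thm:lower}
Let $d\ge3$. Suppose that $\eta_t\to0$ and that $\Sigma_q(\eta)=\infty$ for some $q>q_d$. For each of the two behaviors below, there are a convex $1$-Lipschitz function $f$ on $\X=\RR^d$, minimized at the origin, and a run with that behavior.
\begin{enumerate}[label=(\alph*),nosep]
\item The run stays in the unit ball. Its last coordinate is at least $1/4$ infinitely often and at most $-1/4$ infinitely often.
\item The last coordinate is nondecreasing and tends to $+\infty$.
\end{enumerate}
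In both cases, $f$ is differentiable at every iterate, and $x^1$ can be taken arbitrarily close to the origin.
\end{thm}

Case (a) is also a run of the projected method on the unit ball. In case (b), the step-weighted averages of the iterates diverge as well.

\subsection{The Hard Function}

Let $D=\lfloor(d-1)/2\rfloor$ and $j=d-D$, so that $D(j-1)=m_d$. Write $x=(v,z_1,\dots,z_{D-1},s)$ with $v\in\RR^j$. Fix a unit vector $e\in\RR^j$, and let $\kappa=1/(20D)$.

The run consists of \emph{sweeps} $r=1,2,\dots$. The goal of sweep $r$ is to reach $\varsigma_rs\ge\zeta_r$. In case (a), take $\varsigma_r=(-1)^r$ and $\zeta_r=1/4$. In case (b), take $\varsigma_r=1$ and $\zeta_r=r\zeta_1$, where $\zeta_1\ge1/4$ is arbitrary. In all formulas that belong to sweep $r$, we write $z_D=\varsigma_rs$.

Each sweep consists of \emph{stages}, numbered $k=1,2,\dots$ across all sweeps. Stage $k$ occupies one block $B_{h_k}$. We set $h_0=1$.

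\medskip\noindent\textbf{Choosing the blocks.} Sweep $r$ has a gradient size $L_r$. Here $L_1=1/4$ and $L_r=\gamma_{r-1}/10$, where the small number $\gamma_{r-1}$ is defined in \eqref{eq:gamma} from the previous sweep.

Given a small $\omega\le1/10$, pick unit vectors $\theta_{l,i}\in\RR^j$, for $l\in[D]$ and $i\in[n]$, that are within $1/10$ of $e$ and at mutual distance at least $\sqrt\omega$. We can take $n=\Theta(\omega^{-(j-1)/2})$. Let $n_0=\lfloor1/(2\omega)\rfloor$. The sweep has
\[
N=n_0n^D=\Theta(\omega^{-p_d})
\]
stages. We choose $\omega$ smaller than in the previous sweep, a number $V\le1$, and the blocks so that, with $\delta=\kappa^{2D}L_r^2\omega V/50$,
\begin{equation}\label{eq:choice}
\kappa^{2D}L_r^2N\omega V\ge50\zeta_r^2,\qquad V_{h_k}\ge V,\qquad h_k\le\delta^2h_{k-1}
\end{equation}
for every stage $k$ of the sweep.

To see that this is possible, fix $q'\in(q_d,q)$. By Lemma~\ref{lem:blocks}, $\sum_hV_h^q=\infty$. So there are arbitrarily small $V$ for which more than $V^{-q'}$ blocks after the previous sweep have $V_h\ge V$. Take $\omega=V^\vartheta$ with $1/(p_d-1)<\vartheta<q'/p_d$. As $V\to0$, we have $N\omega V\to\infty$ and $N\log(1/\delta)=o(V^{-q'})$. Thus enough blocks remain after we enforce the gaps in \eqref{eq:choice}.

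For a stage $k$ of this sweep, put
\[
E_k=L_r^2\omega h_k,\qquad y_{k,l}=\kappa^{2l}E_k\quad(l\in[D]).
\]
For $r\ge2$, we take $V$ so small that the first stage $k$ of the sweep has $10h_k\le\min\{y_{k-1,D},\gamma_{r-1}\}$. Together with \eqref{eq:choice}, this gives $10h_k\le y_{k-1,D}$ for every $k\ge2$.

\medskip\noindent\textbf{Affine pieces.} Match the stages of the sweep with the tuples $(i_0,i_1,\dots,i_D)\in[n_0]\times[n]^D$, in lexicographic order. For the stage $k$ with this tuple, let
\[
b_{k,l}=L_r\big(2+\omega(n_0-i_0)\big)\theta_{l,i_l}\qquad(l\in[D]).
\]
These vectors have norm in $[2L_r,2.5L_r]$.

For $l<D$, let $\beta_{0,l}=1$. Set $\beta_{k,l}=\beta_{k-1,l}$ if stages $k-1$ and $k$ lie in the same sweep and share the prefix $(i_0,\dots,i_l)$. Otherwise set $\beta_{k,l}=\delta\beta_{k-1,l}$. Also set $\beta_{k,D}=y_{k,D}/\zeta_r$. The \emph{target} for $z_l$ in stage $k$ is $Z_{k,l}=y_{k,l}/\beta_{k,l}$, so $Z_{k,D}=\zeta_r$.

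For $l<D$, we have $\beta_{k,l}\le\delta$, and the ratio $h_k/\beta_{k,l}$ is at most $\delta$ times its previous value. Hence
\begin{equation}\label{eq:sizes}
50h_k\le Z_{k,l}\le h_k/\beta_{k,l}\le\delta,\qquad Z_{k,l}\le\delta Z_{k-1,l}\ \ (k\ge2).
\end{equation}
Define
\[
\phi_{k,l}(x)=\ip{b_{k,l}}v+\tau_{k,l}(x),\qquad
\tau_{k,l}(x)=\kappa\beta_{k,l-1}\big(z_{l-1}-\tfrac12Z_{k,l-1}\big)-\beta_{k,l}\big(z_l+3Z_{k,l}\big),
\]
where the first term of $\tau_{k,l}$ is omitted for $l=1$. A step along $-\nabla\phi_{k,l}$ raises $z_l$ at the expense of $z_{l-1}$.

\medskip\noindent\textbf{Base pieces.} For $l<D$, choose a convex $C^1$ function $\psi_l:\RR\to\RR$ with $\psi_l(0)=\psi_l'(0)=0$ and $|\psi_l'|\le\beta_{1,l}$, such that for every $k$
\[
\psi_l'=\kappa\beta_{k,l}\ \text{ on }[\tfrac12Z_{k,l},2Z_{k,l}],\qquad\psi_l'=-\beta_{k,l}\ \text{ on }[-2Z_{k,l},-\tfrac12Z_{k,l}].
\]
This is possible by \eqref{eq:sizes}, since $\beta_{k,l}$ is nonincreasing in $k$ and tends to zero. Let $\Psi(x)=\sum_{l<D}\psi_l(z_l)$. Comparing each $\psi_l$ with its tangent lines at $\pm\frac12Z_{k,l}$ gives
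\begin{equation}\label{eq:dominate}
\tau_{k,l}(x)\le\Psi(x)-y_{k,l},
\end{equation}
provided that $\varsigma_rs\ge-2\zeta_r$ for the sweep $r$ that contains $k$.

Let $k^*$ be the last stage of sweep $r$, and let $T_r$ be the last time in its block. Set
\begin{equation}\label{eq:gamma}
\lambda_r=\frac{y_{k^*,D}}{100},\qquad\gamma_r=\frac{\lambda_rL_r^2}4\Big(\frac{\lambda_r}{\eta_1}\Big)^{2T_r}.
\end{equation}
Note that $\eta_t\ge100\lambda_r$ for $t\le T_r$, and that $L_{r+1}\le L_r/10$. Let $K\subset\RR^j$ be the ball of radius $2$ centered at $-e$, and define
\[
H_r(v)=\max_{g\in L_rK}\big\{\ip gv-\tfrac{\lambda_r}2\|g\|^2\big\}.
\]
This function is convex and $C^1$. When $v/\lambda_r\in L_rK$, it equals $\|v\|^2/(2\lambda_r)$ and has gradient $v/\lambda_r$. For all $v$,
\begin{equation}\label{eq:huber}
0\le H_r(v)\le L_r\big(2\|v\|-\ip ev\big)\le3L_r\|v\|\le\|v\|.
\end{equation}
Finally, let
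\[
f(x)=\max\Big\{\sup_r\big[H_r(v)-\gamma_r+\Psi(x)\big],\ \ \sup_{k,l}\phi_{k,l}(x)\Big\}.
\]
Every piece is convex and $1$-Lipschitz. Since $\gamma_r\to0$, we have $f\ge0=f(0)$.

\subsection{The Trajectory}

We first prescribe which piece is used at each time. A \emph{base step} replaces $z_l$ by $z_l-\eta_t\psi_l'(z_l)$ for every $l<D$, and leaves $s$ unchanged. A \emph{lift of $z_l$} in stage $k$ is a base step followed by an \emph{affine step} along $-\nabla\phi_{k,l}$.

Start from $z_1=\dots=z_{D-1}=s=0$, and take base steps outside the stages. In stage $k$, proceed as follows.
\begin{enumerate}[nosep]
\item Take base steps until $|z_l|\le Z_{k,l}$ for all $l<D$.
\item While $z_D<Z_{k,D}$ and at least two steps remain in the block, lift $z_l$ for the least $l$ with $z_l<Z_{k,l}$.
\item Take base steps for the rest of the block.
\end{enumerate}
This rule does not depend on $v$.

\begin{lem}\label{lem:itinerary}
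Every sweep $r$ reaches $\varsigma_rs\ge\zeta_r$. Just before an affine step along $-\nabla\phi_{k,l}$, we have $|z_{l'}|\le2Z_{k,l'}$ for all $l'\in[D]$, and $z_{l-1}\ge0.9Z_{k,l-1}$ if $l\ge2$. Inequality \eqref{eq:dominate} holds for all pieces at all times.
\end{lem}
\begin{proof}
Consider stage $k$, and omit the index $k$. Each step changes each $z_l$ by at most $h\le Z_l/50$. The coordinate $z_D$ only increases during a sweep, and it overshoots its target by at most $h$. This gives $|z_D|\le2Z_D$ and the proviso of \eqref{eq:dominate}.

Now let $l<D$, and assume inductively that $|z_l|\le2$ at the start of the stage. A base step never increases $\max\{|z_l|,h\}$. If $|z_l|\ge Z_l$, it decreases $|z_l|$ by at least $\kappa\beta_lh/2\ge\kappa h^2/(2\delta)$. So part 1 takes at most $4\delta/(\kappa h^2)+1\le V/(4h^2)$ steps, while the block has at least $V/h^2$ steps.

After part 1, $z_l$ increases only when it is negative or is being lifted, and it decreases only when it is positive. It therefore stays in $[-2Z_l,2Z_l]$ until the next stage. This completes the induction. A lift of $z_l$ begins with $z_{l-1}\ge Z_{l-1}$, which gives the claimed lower bound on $z_{l-1}$.

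Suppose that $z_D<Z_D$ throughout the stage. Then the stage contains $m\ge V/(4h^2)$ lifts. Let $m_l$ of them be lifts of $z_l$. For $l<D$, each lift of $z_l$ raises it by at least $\beta_lh/4$, and any other lift lowers it by at most $2\kappa\beta_lh$. The net increase is at most $3Z_l\le3$. Hence
\[
m_l\le8\kappa m+\frac{12}{\beta_lh}\le8\kappa m+\frac{12\delta}{h^2}\le9\kappa m .
\]
It follows that $m_D\ge m/2$. The stage thus raises $z_D$ by at least $m\beta_Dh/4\ge\kappa^{2D}L_r^2\omega V/(16\zeta_r)$. By \eqref{eq:choice}, $N$ such stages would raise it by more than $3\zeta_r$. The sweep starts with $z_D\ge-2\zeta_r$, so it must reach its target.
\end{proof}

Next we construct the coordinate $v$. Assign to sweep $r$ all times after the last affine step of sweep $r-1$, up to and including its own last affine step. Sweep $1$ starts at time $1$. We need
\begin{equation}\label{eq:vdyn}
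v^{t+1}=v^t-\eta_tv^t/\lambda_r\ \text{ at base steps of sweep $r$},\qquad v^{t+1}=v^t-\eta_tb_{k,l}\ \text{ at affine steps}.
\end{equation}

\begin{lem}\label{lem:backward}
The equations \eqref{eq:vdyn} have a solution such that, at every base step of sweep $r$, we have $v^t/\lambda_r\in L_rK$ and $H_r(v^t)\ge2\gamma_r$. In particular, $\|v^t\|\le3\lambda_rL_r\le\lambda_r$ at those steps.
\end{lem}
\begin{proof}
Solve the equations of sweep $r$ backward, from any terminal value of norm at most $3\lambda_rL_r$. At a base step, $v^t/\lambda_r=-v^{t+1}/(\eta_t-\lambda_r)$. By induction, this equals $-cL_r\theta+\xi$, where $0\le c\le2.53$, $\|\theta-e\|\le1/10$ and $\|\xi\|\le L_r/30$. Here $c=0$ if the next step is also a base step. Since $|1-c|+c/10+1/30<2$, we have $v^t/\lambda_r\in L_rK$.

At an affine step, $\|v^t\|\ge2L_r\eta_t-3\lambda_rL_r\ge\lambda_rL_r$. Each backward base step multiplies the norm by at least $\lambda_r/\eta_1$. Hence $\|v^t\|\ge\lambda_rL_r(\lambda_r/\eta_1)^{T_r}$ at base steps, which gives $H_r(v^t)\ge2\gamma_r$.

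The backward map of sweep $r$ is continuous. It sends the closed ball of radius $3\lambda_rL_r$ into itself, and these balls shrink as $r$ grows. By compactness, some $v^1$ works for all sweeps at once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to check that the prescribed gradient is the gradient of $f$ at each iterate. We show that the prescribed piece exceeds all pieces with a different gradient by a common positive margin. All pieces are $1$-Lipschitz, so $f$ is then differentiable at the iterate.

\medskip\noindent\textbf{Base steps of sweep $r$.} The prescribed piece is at least $\Psi+\gamma_r$, and $\|v\|\le\lambda_r$. By \eqref{eq:dominate}, the affine pieces of sweeps $1,\dots,r$ are at most $\Psi$. By \eqref{eq:huber} and $\lambda_r\le\gamma_{r-1}$, so are the base pieces of earlier sweeps. All pieces of later sweeps are at most $\Psi+3L_{r+1}\le\Psi+\gamma_r/2$.

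\medskip\noindent\textbf{Affine steps along $-\nabla\phi_{k,l}$.} Let stage $k$ lie in sweep $r$, and write $b=b_{k,l}$ and $E=E_k$. The next step is a base step, so $\|v-\eta_tb\|\le\lambda_r\le E/100$. In particular $\|v\|\le h_k$. Lemma~\ref{lem:itinerary} gives
\[
\Psi\le E/10,\qquad\tau_{k,l}\ge-5\kappa^2E,\qquad\tau_{k',l'}\le4\kappa^2E\quad\text{for all }k'\ge k\text{ and all }l'.
\]
Hence $\phi_{k,l}\ge\eta_t\|b\|^2-E$, where $\eta_t\|b\|^2\ge2L_r^2h_k\ge20E$. We compare this with four kinds of pieces.

\begin{itemize}[leftmargin=*]
\item \emph{Base pieces.} Those of earlier sweeps are at most $\Psi$, because $\|v\|\le h_k\le\gamma_{r-1}$. By \eqref{eq:huber}, the others are at most $1.1L_r\eta_t\|b\|+E\le0.55\,\eta_t\|b\|^2+E$.

\item \emph{Affine pieces of stages $k'<k$.} By \eqref{eq:dominate}, these are at most $\|v\|+\Psi-y_{k-1,D}<0$.

\item \emph{Affine pieces with $k'\ge k$ and $b':=b_{k',l'}\ne b$.} Here $\|b'\|\le\|b\|$. Either $\|b'\|\le\|b\|-L_r\omega$, or the directions of $b$ and $b'$ are at distance at least $\sqrt\omega$. In both cases $\ip{b-b'}b\ge2L_r^2\omega$. Thus $\phi_{k,l}-\phi_{k',l'}\ge E-E/50-9\kappa^2E\ge E/2$.

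\item \emph{Affine pieces with $k'\ge k$ and $b_{k',l'}=b$.} Then $l'=l$, and the two stages lie in the same sweep and share $i_0$ and $i_l$. If they share the whole prefix $(i_0,\dots,i_l)$, the two pieces have the same gradient. Otherwise $l\ge2$, and the prefix $(i_0,\dots,i_{l-1})$ has changed. So $\beta_{k',l-1}\le\delta\beta_{k,l-1}$ and $\beta_{k',l}\le\delta\beta_{k,l}$. It follows that $\tau_{k',l}\le\delta E\le y_{k,l}$, whereas
\[
\tau_{k,l}\ge0.4\kappa\,y_{k,l-1}-5y_{k,l}\ge3y_{k,l}.
\]
\end{itemize}

The prescribed sequence is therefore a run of \eqref{eq:method}. Lemma~\ref{lem:itinerary} gives the stated behavior of $s$. In case (a), the bounds $|s|\le1/2$, $\|v\|\le h_1$ and $|z_l|\le2Z_{1,l}$ for $l<D$ keep the run in the unit ball. Finally, $\|x^1\|\le\lambda_1$, which tends to zero with the value of $V$ chosen in the first sweep.\qed

\section{Implications of the Bounds}\label{sec:implications}

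\subsection{Convergence of the Iterates}

\begin{cor}\label{cor:convergence}
Let $d\ge2$. If $\sum_t\eta_t=\infty$ and $\Sigma_q(\eta)<\infty$ for some $1\le q<q_d$, then every run converges to a minimizer.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:upper}, the run is bounded. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, inequality \eqref{eq:fejer} gives $\liminf_tf(x^t)=\min_\X f$. So some subsequence $x^{t_i}$ converges to a minimizer $\bar x$. Applying Theorem~\ref{thm:upper} to the run started at time $t_i$ gives
\[
\sup_{t\ge t_i}\|x^t-\bar x\|^2\le2\|x^{t_i}-\bar x\|^2+CL^2\Big(\sum_{t\ge t_i}t^{q-1}\eta_t^{2q}\Big)^{1/q}.
\]
The right side tends to zero as $i\to\infty$.
\end{proof}

\begin{cor}
Let $d\ge3$ and $\eta_t=t^{-1/2}(\log(t+1))^{-\alpha}$ with $\alpha\ge0$. If $\alpha>\alpha_d$, every run in $\RR^d$ converges to a minimizer. If $\alpha<\alpha_d$, both behaviors of Theorem~\ref{thm:lower} occur.
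\end{cor}
\begin{proof}
Here $\Sigma_q(\eta)$ is finite exactly when $2q\alpha>1$. Apply Corollary~\ref{cor:convergence} and Theorem~\ref{thm:lower}.
\end{proof}

For example, $\alpha=0.3$ guarantees convergence in $\RR^4$ but not in $\RR^5$. The choice $\alpha=1/2$ is not square-summable, yet it works in every finite dimension. No smaller exponent does.

\subsection{Drift under the Standard Schedule}

\begin{cor}
Let $d\ge3$, $L=1$ and $\eta_t=1/\sqrt t$. The supremum of $\|x^T-x^*\|$, over all problems, minimizers and runs in $\RR^d$ with $\|x^1-x^*\|\le1$, is $(\log T)^{\alpha_d+o(1)}$.
\end{cor}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\Sigma_q=O((\log T)^{1/q})$ and let $q$ approach $q_d$.

For the lower bound, note that $V_h\ge1$ for every $h\le1$. In the first sweep of case (b), we may thus take $V=1$ and $N=\Theta(\log T/\log\log T)$, and still finish before time $T$. Condition \eqref{eq:choice} then allows $\zeta_1=\Theta(\sqrt{N\omega})=\Theta(N^{\alpha_d})$.
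\end{proof}

\section{Discussion and Open Problems}

We have identified the critical exponent for the stability of the subgradient method at a minimizer, and for the convergence of its iterates, in every dimension $d\ge3$. As $d$ grows, it approaches the square-summability exponent of the dimension-free theory. The schedules that it separates differ by logarithmic factors, and the constant in Theorem~\ref{thm:upper} grows quickly with $d$. The results therefore describe long runs, and do not offer a rule for tuning short ones.

The first open problem is the boundary case $q=q_d$. Our upper bound loses an arbitrarily small power of $\omega$, and our lower bound loses a logarithm. Deciding this case would require a finer analysis on at least one side.

The second concerns robustness. Our counterexamples do not depend on the subgradient oracle, but they do depend on the initial point. We do not know whether the threshold changes under random initialization.

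Finally, Theorem~\ref{thm:upper} compares a run with a resting point, as in the lower-bound instance of \citet{BFGT20}. Their notion of uniform argument stability also compares two moving runs. Our upper bound does not cover that case, and the two notions may have different critical exponents.

\end{document}
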